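# Online inference for stochastic gradient descent when the data react to the averaged iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stochastic Gradient Descent (SGD) under state-dependent Markovian sampling when the data may react to the averaged iterate, which is the model that the algorithm outputs. Inference on the equilibrium is then governed by the eigenvalues $\lambda$ of a feedback matrix. Let $\rho$ be their largest real part. The batch-means estimator misses this feedback, and the coverage of its confidence regions tends to zero for $1/2\le\rho<3/4$. For every $\rho<3/4$, we construct an online estimator that is $\sqrt n$-consistent and yields valid confidence regions, although the iterates may converge more slowly. Its covariance is the Polyak–Ruppert covariance multiplied by $\prod_{\operatorname{Re}\lambda>1/2}|\lambda/(1-\lambda)|^2$, and a local minimax bound shows that this factor cannot be reduced. Beyond $3/4$, the rate $\sqrt n$ is in general unattainable. For $\rho<1/2$, the best rate for estimating the covariance is $(\log n)^{-1/2}$, in contrast with the polynomial rates known when the data react only to the current iterate.

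## 1 Introduction

Many learning tasks amount to minimizing an expected loss $\mathbb E_\pi[F(\theta,x)]$ over a parameter $\theta\in\mathbb R^d$. When the fitted model is used to make decisions, the data distribution $\pi=\pi_\theta$ often depends on the model in use. The target is then the equilibrium, or performatively stable point (Perdomo et al., 2020), defined by
$$\mathbb E_{\pi_{\theta^*}}[\nabla F(\theta^*,x)]=0 .$$

SGD with step sizes $\eta_k=\eta k^{-a}$ finds this point online. Suppose the data form a Markov chain whose kernel depends on the current iterate $\theta_k$. Then the average $\bar\theta_n=n^{-1}\sum_{k\le n}\theta_k$ satisfies
$$\sqrt n(\bar\theta_n-\theta^*)\overset d\to N(0,\Sigma)\tag{1.1}$$
under regularity conditions (Polyak and Juditsky, 1992; Liang, 2010).

To use (1.1), one must estimate $\Sigma$. Put $a_m=\lfloor m^\beta\rfloor$ and $B_m=\{a_m,\dots,a_{m+1}-1\}$. For $i\in B_m$, put $t_i=a_m$ and $l_i=i-t_i+1$. The online batch-means estimator of Zhu et al. (2023) is
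$$\hat\Sigma_n=\frac{\sum_{i\le n}\big(\sum_{k=t_i}^i(\theta_k-\bar\theta_n)\big)\big(\sum_{k=t_i}^i(\theta_k-\bar\theta_n)\big)^\top}{\sum_{i\le n}l_i}.\tag{1.2}$$
Roy and Balasubramanian (2023) showed that it converges at a rate close to $n^{-1/8}$ under state-dependent Markovian sampling.

In that framework the algorithm outputs $\bar\theta_k$, while the data react to $\theta_k$. A learner who regards $\bar\theta_k$ as the better model will, however, want to deploy it. This leads to the following question:

> What can be inferred about $\theta^*$ from one run of SGD if the data react to the averaged iterate?

Theorem 2.1 shows that (1.1) and (1.2) no longer give valid inference. Theorem 2.2 gives a procedure that does, and Theorems 2.3 and 2.4 identify the limits on any procedure.

### 1.1 SGD with a Deployed Average

We let the kernel $P_w$ depend on a pair $w=(\theta,\phi)\in\Theta^2$, where $\Theta\subset\mathbb R^d$ is compact and convex. From a fixed $(\theta_1,x_1)$, the recursion is
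$$x_{k+1}\sim P_{w_k}(x_k,\cdot),\qquad w_k=(\theta_k,\bar\theta_k),\qquad \theta_{k+1}=\Pi_\Theta\big(\theta_k-\eta_k\nabla F(\theta_k,x_{k+1})\big),\tag{1.3}$$
where $\Pi_\Theta$ is the Euclidean projection. This covers deployment of the iterate, of the average, or of both.

Let $\pi_w$ be the invariant law of $P_w$, and define the mean field $h(\theta,\phi)=\int\nabla F(\theta,x)\,\pi_{\theta,\phi}(dx)$. The equilibrium solves $h(\theta^*,\theta^*)=0$. Let $S$ be the long-run covariance of $\nabla F(\theta^*,x_k)$ under the frozen kernel $P_{\theta^*,\theta^*}$. With derivatives taken at $(\theta^*,\theta^*)$, set
$$H=\partial_\theta h,\qquad J=-H^{-1}\partial_\phi h,\qquad \Sigma_0=H^{-1}SH^{-\top},\qquad \Sigma=(I-J)^{-1}\Sigma_0(I-J)^{-\top}.$$
This $\Sigma$ is the covariance in (1.1) for the kernel $P_{\theta_k,\theta_k}$, that is, when only the iterate is deployed. We call $J$ the *feedback matrix*, and define
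$$\rho=\max_{\lambda\in\operatorname{spec}J}\operatorname{Re}\lambda,\qquad \kappa(J)=\prod_{\lambda\in\operatorname{spec}J:\ \operatorname{Re}\lambda>1/2}\Big|\frac{\lambda}{1-\lambda}\Big|^2 .$$
Eigenvalues are counted with multiplicity. Each factor exceeds one, and the empty product equals one.

Since $\theta_k$ moves faster than $\bar\theta_k$, it fluctuates around $\theta^*+J(\bar\theta_k-\theta^*)$. Our procedure fits this affine relation and returns its fixed point.

**Algorithm 1 (Batch-means regression).** Let $a_M\le n<a_{M+1}$ and $N=a_M-1$. Let $X_k=(1,\bar\theta_k^\top)^\top$ and $Z_k=X_{t_k}$.

1. Compute $(\hat c,\hat J)=\big(\sum_{k\le N}\theta_kZ_k^\top\big)\big(\sum_{k\le N}X_kZ_k^\top\big)^{-1}$.
2. Compute $\tilde\Sigma=N^{-1}\sum_{m<M}\hat E_m\hat E_m^\top$, where $\hat E_m=\sum_{k\in B_m}(\theta_k-\hat c-\hat J\bar\theta_k)$.
3. Output $\hat\theta_n=(I-\hat J)^{-1}\hat c$ and $\hat\Omega_n=\kappa(\hat J)(I-\hat J)^{-1}\tilde\Sigma(I-\hat J)^{-\top}$.

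The output is arbitrary if an inverse does not exist. The algorithm uses only the iterates and does not need $n$ in advance. Because $Z_k$ is constant on each batch, it costs $O(d)$ per iteration, $O(d^2)$ per batch and $O(d^3)$ per output, with $O(d^2)$ memory.

### 1.2 Motivating Application

In strategic classification (Li and Wai, 2022; Roy and Balasubramanian, 2023), a lender trains a classifier while applicants gradually adapt their features to the published rule. The raw iterate makes a noisy rule, so the lender has good reason to publish $\bar\theta_k$. The kernel then depends on $\phi$ alone. The matrix $J$ is the Jacobian of the retraining map, which sends a published rule to the best classifier for the population it induces.

This choice changes neither $\theta^*$ nor $\Sigma$. It does change how errors propagate. An early error stays in the average, the population adapts to it, and later data partly confirm it. This loop acts over times of order $n$, which is longer than any batch in (1.2).

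### 1.3 Our Contributions

**Informal Statement.** *Under the assumptions of Section 2, the following hold.*

1. *If $\rho<1/2$ and $J\ne0$, then $\bar\theta_n$ is asymptotically normal but inefficient, and $\hat\Sigma_n$ converges to $\Sigma_0$. Algorithm 1 recovers the covariance $\Sigma$.*
2. *If $1/2\le\rho<3/4$, then $\bar\theta_n$ is not $\sqrt n$-consistent. Algorithm 1 is, and its covariance $\kappa(J)\Sigma$ is the smallest possible.*
3. *If $\rho>3/4$ and no eigenvalue has real part exactly $3/4$, then no estimator is $\sqrt n$-consistent locally uniformly.*

The analysis differs from that of the usual setting in three ways.

- Each eigenvalue with $\operatorname{Re}\lambda>1/2$ leaves a trend $W_\lambda k^{\lambda-1}$ in the trajectory. We show that the random amplitude $W_\lambda$ is almost surely nonzero.
- Estimating $\theta^*$ means separating a constant from these trends. The amplitudes cancel, and the information that remains is proportional to the squared distance in $L^2(0,1)$ from $1$ to the span of the functions $t^{\lambda-1}$. The Müntz–Szász formula evaluates this as $1/\kappa(J)$. One slow direction therefore inflates the variance in *every* direction.
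- The regressors grow at logarithmic rates in some directions and polynomial rates in others. One procedure handles all of them, including $\rho=1/2$, without knowing the regime.

### 1.4 Prior works on inference for SGD

For independent data, covariance estimators were developed by Chen et al. (2020) and Zhu et al. (2023), and refined by Wei et al. (2026). Ni and Huo (2026) obtain the minimax rate $n^{-(1-a)/2}$ by regressing SGD increments on iterates. Algorithm 1 shares the idea of regressing along the trajectory, but it works on the slower time scale of the average and also changes the point estimate.

Samsonov et al. (2025) give coverage guarantees for linear stochastic approximation with Markovian noise. Cutler et al. (2024) prove that averaging is efficient when each sample is drawn afresh from the distribution induced by the current iterate. Gao et al. (2026) treat a fixed number of deployments and estimate the feedback by perturbing the deployed model. In none of these works does the running average drive the data.

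The threshold $1/2$ is classical for recursions with gain $1/k$ (Benveniste et al., 1990). Averaging with feedback was studied by Kushner and Yang (1995). The central limit theorem in Theorem 2.1(i) is of a known two-time-scale type (Mokkadem and Pelletier, 2006), and we include it for comparison.

The closest work is on learning in economics. Marcet and Sargent (1995) and Christiano et al. (2024) study the slow convergence of beliefs under strong feedback. Christopeit and Massmann (2018, 2019) analyze least squares in a scalar linear model with independent errors, where the rate $\sqrt{\log n}$ for the feedback coefficient already appears. Mayer (2018) estimates the equilibrium when gains decrease more slowly than $1/k$. For the elephant random walk, whose center is known, Bercu and Laulin (2021) prove local asymptotic mixed normality for the memory parameter. To our knowledge, the efficient covariance $\kappa(J)\Sigma$ for an unknown equilibrium, its online attainment, and the threshold $3/4$ are new.

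## 2 Main Results

Throughout, $d$ is fixed and $\eta_k=\eta k^{-a}$ with $\eta>0$ and $1/2<a<3/4$. Let $\mathbb B$ be the space of bounded measurable functions of $x$ with the supremum norm.

**Assumption 2.1.** The map $\theta\mapsto\nabla F(\theta,\cdot)\in\mathbb B^d$ has a Lipschitz derivative. So does the map $w\mapsto P_w$, with values in the bounded operators on $\mathbb B$. For some integer $k_*$, we have $|P_w^{k_*}(x,A)-P_w^{k_*}(x',A)|\le1/2$ for all $w,x,x'$ and measurable $A$.

**Assumption 2.2.** There are constants $0\le\gamma<\mu$ such that, on $\Theta$,
$$\langle h(\theta,\phi)-h(\theta',\phi),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2,\qquad \|h(\theta,\phi)-h(\theta,\phi')\|\le\gamma\|\phi-\phi'\|.$$
An equilibrium $\theta^*$ exists in the interior of $\Theta$, and $S$ is positive definite.

**Assumption 2.3.** The eigenvalues of $J$ with real part at least $1/2$ are simple.

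**Remark 1.** Assumption 2.1 is a smooth, uniformly ergodic version of the conditions of Roy and Balasubramanian (2023), who also allow unbounded gradients. Assumption 2.2 is the usual contraction condition of performative prediction, and it gives $\|J\|\le\gamma/\mu<1$. Assumption 2.3 holds for generic $J$, and always when $d=1$ or $\rho<1/2$.

All proofs are in the appendices.

**Theorem 2.1 (Batch means).** *Let Assumptions 2.1–2.3 hold, and let $\beta\ge2/(3-4a)$.*

*(i) If $\rho<1/2$, then $\hat\Sigma_n\to\Sigma_0$ in probability, whereas*
$$\sqrt n(\bar\theta_n-\theta^*)\overset d\to N(0,\Gamma),\qquad (\tfrac12I-J)\Gamma+\Gamma(\tfrac12I-J)^\top=\Sigma_0 .$$

*(ii) If $1/2\le\rho<3/4$, then $n\|\bar\theta_n-\theta^*\|^2/\|\hat\Sigma_n\|\to\infty$ in probability. Hence the coverage of the Wald ellipsoid based on $(\bar\theta_n,\hat\Sigma_n)$ tends to zero.*

**Remark 2.** The equation for $\Gamma$ can be rearranged as $\Gamma=\Sigma+(I-J)^{-1}J\Gamma J^\top(I-J)^{-\top}$. Thus $\Gamma\succeq\Sigma$, with equality only when $J=0$. For $a\le2/3$, the theorem includes the choice $\beta=2/(1-a)$ of Roy and Balasubramanian (2023).

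**Theorem 2.2 (Batch-means regression).** *Let Assumptions 2.1–2.3 hold, let $\rho<3/4$, and let $\beta\ge4/(3-4a)$. Then*
$$\sqrt n(\hat\theta_n-\theta^*)\overset d\to N\big(0,\kappa(J)\Sigma\big),\qquad \|\hat\Omega_n-\kappa(J)\Sigma\|=O_P\big((\log n)^{-1/2}\big).$$
*In particular, $n(\hat\theta_n-\theta^*)^\top\hat\Omega_n^{-1}(\hat\theta_n-\theta^*)\overset d\to\chi^2_d$.*

Our lower bounds hold around each model satisfying the assumptions. For a map $\tau:\Theta\to\mathbb R^d$ of small $C^2$ norm, Lemma E.1 constructs kernels $P^\tau_w$ within $O(\|\tau\|_\infty)$ of $P_w$ in total variation. They satisfy Assumptions 2.1 and 2.2 with the same loss, and they depend on $\phi$ alone if $P_w$ does. To first order, they add $\tau(\phi)$ to the feedback.

Write $\mathbb P^\tau$, $\theta^\tau$ and $\Sigma^\tau$ for the resulting law, equilibrium and covariance. Below, $\check\theta_n$ and $\check\Sigma_n$ denote arbitrary estimators. They may use the loss and all the data $x_1,\dots,x_{n+1}$.

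**Theorem 2.3 (Optimality).** *Let Assumptions 2.1–2.3 hold.*

*(i) Let $\rho<3/4$. There are affine maps $\tau_{n,U}$, indexed by a matrix $U$ and tending to zero for each $U$, such that*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{\|U\|\le c}\mathbb E^{\tau_{n,U}}\mathcal L\big(\sqrt n(\check\theta_n-\theta^{\tau_{n,U}})\big)\ge\mathbb E\,\mathcal L\big(N(0,\kappa(J)\Sigma)\big)$$
*for every bounded, uniformly continuous loss $\mathcal L$ with convex symmetric sublevel sets. For $\beta$ as in Theorem 2.2 and each $U$, we have $\sqrt n(\hat\theta_n-\theta^{\tau_{n,U}})\overset d\to N(0,\kappa(J)\Sigma)$ under $\mathbb P^{\tau_{n,U}}$.*

*(ii) Let $\rho<1/2$ and $0<s_n=o((\log n)^{-1/2})$. There are affine maps $\tau_n\to0$ such that*
$$\liminf_{n\to\infty}\max_{\tau\in\{0,\tau_n\}}\mathbb P^\tau\big(\|\check\Sigma_n-\Sigma^\tau\|\ge s_n\|\Sigma\|\big)\ge\tfrac12 .$$

**Remark 3.** Part (ii) applies at $J=0$. The polynomial rates in Section 1.4 therefore rely on knowing that the data do not react to the average.

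**Theorem 2.4 (Strong feedback).** *Let Assumptions 2.1–2.3 hold with $\rho>3/4$. Let $\rho_-$ be the smallest real part among the eigenvalues with $\operatorname{Re}\lambda\ge3/4$.*

*(i) Let $0<s_n=o(n^{-2(1-\rho_-)})$. There are maps $\tau_n$, whose $C^2$ norms are below any prescribed positive constant, such that*
$$\liminf_{n\to\infty}\max_{\tau\in\{0,\tau_n\}}\mathbb P^\tau\big(\|\check\theta_n-\theta^\tau\|\ge s_n\big)\ge\tfrac12 .$$

*(ii) Given a bound $\|J\|\le q<1$, there is an estimator that uses $2d+1$ values of the running average and has error $O(n^{-2(1-\rho)})$ almost surely.*

**Remark 4.** Part (i) excludes the rate $n^{-1/2}$ whenever $\rho_->3/4$. The exponents in (i) and (ii) agree when $\rho_-=\rho$, and in particular when $d=1$.

## 3 An Example

Let $x\in\{-1,1\}^d$, let $F(\theta,x)=\|\theta-x\|^2/2$, and let $\Theta$ be the unit ball. Fix $p\in(0,1]$ and a matrix $J$ with $\|J\|<1$. With probability $1-p$ the chain stays where it is. Otherwise its coordinates are redrawn independently with mean vector $J\phi$.

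Then $h(\theta,\phi)=\theta-J\phi$ and $\Sigma_0=(2/p-1)I$. Assumptions 2.1 and 2.2 hold, so every regime above occurs.

The table lists the limits given by our results for $d=1$, with variances in units of $\Sigma_0$. They are not simulation results. For $J<1/2$, the nominal 95% batch-means interval has limiting coverage $2\Phi(1.96\sqrt{1-2J})-1$.

| $J$ | $0$ | $0.25$ | $0.4$ | $0.5$ | $0.6$ | $0.7$ |
|---|---|---|---|---|---|---|
| Order of the error of $\bar\theta_n$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $\sqrt{\log n/n}$ | $n^{-0.4}$ | $n^{-0.3}$ |
| Coverage of batch means | 0.95 | 0.83 | 0.62 | 0 | 0 | 0 |
| Coverage of Algorithm 1 | 0.95 | 0.95 | 0.95 | 0.95 | 0.95 | 0.95 |
| $\Sigma$ (iterate deployed) | 1 | 1.78 | 2.78 | 4 | 6.25 | 11.1 |
| $\kappa\Sigma$ (average deployed) | 1 | 1.78 | 2.78 | 4 | 14.1 | 60.5 |

## 4 Conclusion and Future Work

Deploying the average costs nothing to first order when $\rho\le1/2$, provided the estimate is corrected by Algorithm 1. It costs exactly the factor $\kappa(J)$ when $1/2<\rho<3/4$, and in general a power of $n$ beyond that.

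Several cases remain open: repeated eigenvalues with real part at least $1/2$, the boundary $\rho=3/4$, the exact rate when $\rho_-<\rho$, and unbounded gradients. Our guarantees are asymptotic, and the logarithmic rate in Theorem 2.3(ii) makes finite-sample calibration an important question.

## Appendix A. Auxiliary results from literature

Let $\mathcal F_k=\sigma(x_1,\dots,x_k)$ and $t^\Lambda=\exp(\Lambda\log t)$. A star on a matrix denotes its conjugate transpose. In almost sure statements, $O(\cdot)$ and $\lesssim$ may hide finite random constants.

**Lemma A.1 (Poisson equation).** *Let $w$ range over a compact convex set, let $P_w$ be as in Assumption 2.1, and let $w\mapsto g(w,\cdot)\in\mathbb B$ be Lipschitz. Then $u-P_wu=g-\pi_wg$ has a solution $u(w,\cdot)\in\mathbb B$ such that $u$ and $\pi_wg$ are Lipschitz in $w$. If $g$ has a Lipschitz derivative, so do $u$ and $\pi_wg$.*

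*Proof.* On $\mathbb B$ modulo constants, with the oscillation norm, $\|P_w\|\le1$ and $\|P_w^{k_*}\|\le1/2$. Hence $\|(I-P_w)^{-1}\|\le2k_*$, and this inverse is as regular in $w$ as $P_w$ is. Let $u$ be the representative of $(I-P_w)^{-1}g$ that vanishes at $x_1$. Then $\pi_wg=g-u+P_wu$. ∎

**Lemma A.2 (Martingales; see Hall and Heyde, 1980).** *Let $\xi_{n,k}$ be real, square integrable and $\mathcal F_{k+1}$-measurable, with $\mathbb E[\xi_{n,k}|\mathcal F_k]=0$. Put $Q_n=\sum_{k\le n}\mathbb E[\xi_{n,k}^2|\mathcal F_k]$.*

*(a) If $Q_n$ is $O_P(1)$, respectively $o_P(1)$, then so is $\sum_{k\le n}\xi_{n,k}$.*

*(b) Suppose $|\xi_{n,k}|\le c_n\to0$ and $Q_n\to Q$ in probability. Then $\sum_{k\le n}\xi_{n,k}$ converges stably to a variable that is $N(0,Q)$ given $\mathcal F_\infty$. If the conditional variances summed up to nondecreasing deterministic times $k_n(s)$ converge to $\sigma^2s$ for all $s\in[0,1]$, then the corresponding partial sums converge weakly to $\sigma$ times a Brownian motion.*

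**Lemma A.3 (Müntz–Szász; Borwein and Erdélyi, 1995, Section 4.2).** *For distinct complex $p_j$ with $\operatorname{Re}p_j>-1/2$, the distance in $L^2(0,1)$ from $1$ to the span of the $t^{p_j}$ is $\prod_j|p_j/(1+p_j)|$.*

**Lemma A.4 (Local minimax bound; Jeganathan, 1983; Höpfner, 2014, Chapter 7).** *Suppose that, for every bounded sequence $u_n$,*
$$\log(d\mathbb P_{n,u_n}/d\mathbb P_{n,0})=u_n^\top\Psi_n-\tfrac12u_n^\top\mathcal I_nu_n+o_P(1),\qquad(\Psi_n,\mathcal I_n)\overset d\to(\mathcal I^{1/2}\mathsf Z,\mathcal I)$$
*under $\mathbb P_{n,0}$. Here $\mathcal I\succ0$ almost surely, and $\mathsf Z$ is an independent standard normal vector. Then, for all estimators $\check u_n$ and all losses as in Theorem 2.3,*
$$\lim_{c\to\infty}\liminf_n\sup_{\|u\|\le c}\mathbb E_{n,u}\mathcal L(\check u_n-u)\ge\mathbb E\mathcal L(\mathcal I^{-1/2}\mathsf Z).$$

We also use three elementary facts.

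**(F1)** Partial sums of bounded martingale differences are almost surely $O(\sqrt n\log n)$. This follows from Azuma's inequality and the Borel–Cantelli lemma.

**(F2)** Fix $b,c,\iota>0$, and let $k_0$ be large depending on these. Suppose $A\ge0$, $z_k\ge0$ and $z_{k+1}\le(1-c\eta_k)z_k+c\eta_kAk^{-b}$ for $k_0\le k<n$. Then $k^bz_k\le(1+\iota)A+k_0^bz_{k_0}$ for $k_0\le k\le n$. This follows by induction, since $1/k=o(\eta_k)$.

**(F3)** Let the vectors $y_k$ have partial sums $O(n^p)$, where $p>0$. If all eigenvalues of $\Lambda$ have real part below $p$, then $\sum_{k\le n}(n/k)^\Lambda y_k=O(n^p)$. If all have real part above $p$, then $\sum_{k>n}(n/k)^\Lambda y_k$ converges and is $O(n^p)$. This follows by summation by parts.

## Appendix B. Proof details for Theorem 2.2

All our procedures are translation equivariant, so we take $\theta^*=0$ from now on. Apply Lemma A.1 to $g=\nabla F$, and put
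$$\psi_k=P_{w_k}u(w_k,x_k),\qquad e_k=u(w_k,x_{k+1})-\psi_k.$$
Since $\|w_{k+1}-w_k\|\lesssim\eta_k$, we obtain the standard decomposition (compare Liang, 2010)
$$\xi_k:=\nabla F(\theta_k,x_{k+1})-h(w_k)=e_k+\psi_k-\psi_{k+1}+O(\eta_k).\tag{B.1}$$
Here $\psi_k$ and $e_k$ are bounded, and $\mathbb E[e_k|\mathcal F_k]=0$. Define
$$\varepsilon_k=-H^{-1}e_k,\qquad r_k=\theta_k-J\bar\theta_k-\varepsilon_k,\qquad n_m=|B_m|\asymp m^{\beta-1}.$$
For $0<b<a/2$, say that a path *has rate $b$* if $\bar\theta_k=O(k^{-b})$. The next four lemmas hold under Assumptions 2.1–2.3 and are proved in Appendix C.

**Lemma B.1 (Linearization).** *There is $b_0\in(0,1/4]$ such that almost every path has rate $b_0$. On almost every path with rate $b$,*
$$\Big\|\sum_{k=i}^jr_k\Big\|\lesssim j^{a-b}+\sum_{k=i}^jk^{-2b}\quad\text{for all } i\le j.\tag{B.2}$$
*Moreover, for some $r_k'=r_k+O(1/k)$,*
$$\bar\theta_n=\frac1n\sum_{k\le n}(n/k)^J(\varepsilon_k+r_k').\tag{B.3}$$

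**Lemma B.2 (Noise).** *(a) Almost surely, for all $i\le j$,*
$$\Big\|\sum_{k=i}^j(\varepsilon_k\varepsilon_k^\top-\Sigma_0)\Big\|\lesssim\sqrt j\log(2j)+\sum_{k=i}^jk^{-b_0}.$$
*The same holds with $\varepsilon_k\varepsilon_k^\top$ replaced by its mean given $\mathcal F_k$.*

*(b) Let $f_{n,k}$ be real $\mathcal F_k$-measurable vectors, bounded by a deterministic $o(\sqrt n)$. Suppose $t\mapsto f_{n,\lceil nt\rceil}$ converges in probability in $L^2(0,1)$ to a possibly random $f$, and put $\mathcal G=\int_0^1ff^\top dt$. Then*
$$n^{-1}\sum_{k\le n}f_{n,k}f_{n,k}^\top\otimes\varepsilon_k\varepsilon_k^\top\to\mathcal G\otimes\Sigma_0$$
*in probability. Also, $n^{-1/2}\sum_{k\le n}\varepsilon_kf_{n,k}^\top$ converges stably to a matrix that, given $\mathcal F_\infty$, is centered Gaussian with covariance $\mathcal G\otimes\Sigma_0$.*

For each eigenvalue with $\operatorname{Re}\lambda\ge1/2$, fix a nonzero row vector $v_\lambda$ with $v_\lambda J=\lambda v_\lambda$, real if $\lambda$ is real. Let the rows of $L_-$ be a basis of the left invariant subspace of the remaining eigenvalues, so that $L_-J=J_-L_-$.

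**Lemma B.3 (Trends).** *(a) If $\rho<3/4$, there is $b\in(1/4,a/2)$ such that almost every path has rate $b$. For $\operatorname{Re}\lambda>1/2$, the limit $W_\lambda=\lim_nn^{1-\lambda}v_\lambda\bar\theta_n$ exists and is nonzero almost surely.*

*(b) If $\rho\ge3/4$, then almost surely $n^{\rho_--1}\lesssim\|\bar\theta_n\|\lesssim n^{\rho-1}$ for large $n$.*

Now let $\rho<3/4$. Let $D_n$ be the invertible linear map that sends $(c,\phi)\in\mathbb R^{1+d}$ to the following coordinates, in this order.

- *Trend coordinates:* first $n^{-1/2}c$, and then $n^{1/2-\lambda}v_\lambda\phi$ for $\operatorname{Re}\lambda>1/2$. For a conjugate pair, we record the real and imaginary parts of one member.
- *Critical coordinates:* $(\log n)^{-1}v_\lambda\phi$ for $\operatorname{Re}\lambda=1/2$.
- *Stable coordinates:* $(\log n)^{-1/2}L_-\phi$.

Thus $\|D_n\|=O((\log n)^{-1/2})$. Let $T_n$ consist of the trend rows of $D_n$. Let $f(t)$ list $1$ and the functions $W_\lambda t^{\lambda-1}$, with the same convention for pairs, and put $\mathcal G=\int_0^1ff^\top dt$.

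**Lemma B.4 (Design).** *Let $\rho<3/4$ and $\beta>1$.*

*(a) Almost surely, $\sqrt n\,T_nX_{\lceil nt\rceil}\to f$ in $L^2(0,1)$. Moreover,*
$$\sum_{k\le n}D_nX_k(D_nX_k)^*=\operatorname{diag}(\mathcal G,G_n')+o_P(1),$$
*where $G_n'$ and its inverse are $O_P(1)$.*

*(b) $\sum_{k\le N}\|D_n(X_k-Z_k)\|^2+\sum_{N<k\le n}\|D_nX_k\|^2=o_P(1)$.*

**Proof of Theorem 2.2.**

*Step 1: the constant.* Since every $W_\lambda$ is nonzero, $\mathcal G$ is invertible, and the nonconstant coordinates of $f$ have the same complex span as the functions $t^{\lambda-1}$. Let $\mathbf i$ be the first standard basis vector. By the Schur complement formula, $\mathbf i^\top\mathcal G^{-1}\mathbf i$ is the reciprocal of the squared distance from $1$ to this span. Lemma A.3 with $p_j=\lambda_j-1$ gives
$$\mathbf i^\top\mathcal G^{-1}\mathbf i=\kappa(J)\quad\text{almost surely.}\tag{B.4}$$

*Step 2: the remainder.* Put $R_m=\sum_{k\in B_m}r_k$. By (B.2) and Lemma B.3(a),
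$$\sum_m\frac{\|R_m\|^2}{n_m}\lesssim\sum_mm^{1-\beta(1-2a+2b)}+\sum_kk^{-4b}<\infty,\tag{B.5}$$
because $b>1/4$ and $\beta(3/2-2a)\ge2$. Now
$$\sum_{k\le N}r_k(D_nZ_k)^*=\sum_{m<M}R_m(D_nX_{a_m})^*.$$
By Cauchy–Schwarz and Lemma B.4, the terms with $m>m_0$ contribute at most $(\sum_{m>m_0}\|R_m\|^2/n_m)^{1/2}O_P(1)$. The first $m_0$ terms tend to zero because $D_n\to0$. Letting $m_0\to\infty$ shows that the sum is $o_P(1)$.

*Step 3: the limit law.* Put $A_n=(\hat c,\hat J-J)D_n^{-1}$. The definition of $(\hat c,\hat J)$ gives
$$A_n=\Big(\sum_{k\le N}(\varepsilon_k+r_k)(D_nZ_k)^*\Big)\Big(\sum_{k\le N}D_nX_k(D_nZ_k)^*\Big)^{-1}.$$
Both $X_k$ and $Z_k$ are $\mathcal F_k$-measurable. By Step 2 and Lemmas A.2(a) and B.4, the first factor is $\sum_{k\le n}\varepsilon_k(D_nX_k)^*+o_P(1)=O_P(1)$. By Lemma B.4, the second is $\operatorname{diag}(\mathcal G,G_n')^{-1}+o_P(1)$. Hence $A_n=O_P(1)$ and $\hat J-J=O_P((\log n)^{-1/2})$.

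Since $D_n\mathbf i=n^{-1/2}\mathbf i$, we also get
$$\sqrt n\,\hat c=\Delta_n\mathcal G^{-1}\mathbf i+o_P(1),\qquad\Delta_n:=\sum_{k\le n}\varepsilon_k(T_nX_k)^\top.\tag{B.6}$$
Lemma B.2(b) applies to $f_{n,k}=\sqrt nT_nX_k$, because $T_n\to0$ and $\Theta$ is bounded. With (B.4), it gives $\sqrt n\,\hat c\overset d\to N(0,\kappa(J)\Sigma_0)$. Multiplying by $(I-\hat J)^{-1}$ proves the first claim.

*Step 4: the covariance.* Put $E_m=\sum_{k\in B_m}\varepsilon_k$. Then
$$\hat E_m-E_m=R_m-A_n\sum_{k\in B_m}D_nX_k.$$
By (B.5) and Lemma B.4, $\sum_{m<M}\|\hat E_m-E_m\|^2/n_m=O_P(1)$. Therefore $N^{-1}\sum_{m<M}\|\hat E_m-E_m\|^2=O_P(1/M)$.

The difference $\sum_{m<M}E_mE_m^\top-\sum_{k\le N}\varepsilon_k\varepsilon_k^\top$ is a martingale sum with second moment $O(\sum_{m<M}n_m^2)=O(N^2/M)$. Lemma B.2(a) and Cauchy–Schwarz now give $\tilde\Sigma=\Sigma_0+O_P(M^{-1/2}+n^{-b_0})$.

Finally, $\kappa(J)=\prod_\lambda\max\{1,|\lambda/(1-\lambda)|^2\}$, with the product over all eigenvalues. Under Assumption 2.3, this function is Lipschitz near $J$. The bound on $\hat\Omega_n$ follows. ∎

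## Appendix C. Proofs for the lemmas used in Theorem 2.2

**Proof of Lemma B.1.** Define $\zeta_{k+1}=(1-\eta_k)\zeta_k-\eta_k\xi_k$, started from zero at an index where $\eta_k<1$. By (B.1), $\zeta_k'=\zeta_k-\eta_k\psi_k$ satisfies
$$\zeta_{k+1}'=(1-\eta_k)\zeta_k'-\eta_ke_k+O(\eta_k^2).$$
By (F2), $\zeta_k'$ is $O(\eta_k)$ plus a weighted sum of the $e_j$ whose squared weights total $O(\eta_k)$. Azuma's inequality and Borel–Cantelli give $\zeta_k=O(k^{-a/2}\log k)$ almost surely.

In particular, $\zeta_k\in\Theta$ for large $k$, so projecting does not increase the distance to $\zeta_{k+1}$. Put $z_k=\|\theta_k-\zeta_k\|$ and fix $\mu'\in(\gamma,\mu)$. Adding and subtracting $h(\zeta_k,\bar\theta_k)$ gives, for large $k$,
$$z_{k+1}\le\|\theta_k-\zeta_k-\eta_kh(w_k)+\eta_k\zeta_k\|\le(1-\mu'\eta_k)z_k+\eta_k\big(\gamma\|\bar\theta_k\|+C\|\zeta_k\|\big).\tag{C.1}$$

Choose $b_0\le1/4$ and $\iota$ so small that $q_0:=(1+\iota)\gamma/(\mu'(1-b_0))<1$. Let $K_n=\max_{k\le n}k^{b_0}\|\theta_k\|$. Then $\|\bar\theta_k\|\le K_nk^{-b_0}/(1-b_0)$ for $k\le n$. By (C.1) and (F2), $K_n\le q_0K_n+O(1)$. Hence $K_n$ is bounded, the path has rate $b_0$, and the projection is eventually inactive.

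On a path with rate $b$, (C.1) and (F2) give $\theta_k=O(k^{-b})$. Since $h(w)=H(\theta-J\phi)+O(\|w\|^2)$, equations (1.3) and (B.1) give
$$Hr_k=\frac{\theta_k-\theta_{k+1}}{\eta_k}-\psi_k+\psi_{k+1}+O(k^{-2b}).$$
Summation by parts yields (B.2).

Finally, $(1-1/k)^{-J}=I+J/k+O(k^{-2})$ implies
$$k^{I-J}\bar\theta_k-(k-1)^{I-J}\bar\theta_{k-1}=k^{-J}\big(\theta_k-J\bar\theta_k+O(1/k)\big).$$
Summing over $k$ yields (B.3). ∎

**Proof of Lemma B.2.** We have $\mathbb E[e_ke_k^\top|\mathcal F_k]=V(w_k,x_k)$, where
$$V(w,\cdot)=P_w(uu^\top)-(P_wu)(P_wu)^\top.$$
This function is bounded and Lipschitz in $w$. Applying (B.1) to the frozen chain shows that $\pi_0V(0,\cdot)=S$.

Now apply the decomposition (B.1) with $V$ in place of $\nabla F$. It writes $V(w_{k+1},x_{k+1})$ as $\pi_{w_k}V(w_k,\cdot)=S+O(k^{-b_0})$, plus a bounded martingale difference, a telescoping term and $O(\eta_k)$. Part (a) follows from (F1), used here and for $e_ke_k^\top-V(w_k,x_k)$.

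By (a), the bounded step functions formed from $\varepsilon_k\varepsilon_k^\top$, and from their conditional means, almost surely converge weak-$*$ to $\Sigma_0$ in $L^\infty(0,1)$. The step functions formed from $f_{n,k}f_{n,k}^\top$ converge to $ff^\top$ in $L^1$, in probability. This gives the first claim of (b) and the convergence of the conditional covariances. Lemma A.2(b) and the Cramér–Wold device give the second. ∎

**Proof of Lemma B.3.**

*Step 1: improving the rate.* Choose $p_0\in(1-a/2,3/4)$ larger than every $\operatorname{Re}\lambda$ that is below $3/4$. Suppose a path has rate $b'\le1/4$. Choose
$$p\in[\max(p_0,1-2b'),\ \max(p_0,1-3b'/2)]$$
different from every $\operatorname{Re}\lambda$. Since $a-b'<1-2b'$, (B.2) and (F1) show that the partial sums of $\varepsilon_k+r_k'$ are $O(n^p)$.

By (B.3) and (F3), the components of $\bar\theta_n$ with $\operatorname{Re}\lambda<p$ are $O(n^{p-1})$. The other components have $\operatorname{Re}\lambda\ge3/4$ and satisfy
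$$v_\lambda\bar\theta_n=W_\lambda n^{\lambda-1}+O(n^{p-1}).$$
If one of these $W_\lambda$ is nonzero, the bounds in (b) hold on this path. Otherwise the path has rate $1-p\ge\min(1-p_0,3b'/2)$.

Starting from $b_0$, finitely many such steps reach a nonrandom $b\in(1/4,a/2)$. Let $\Omega_0$ be the event that the path has rate $b$. We have shown that $\mathbb P(\Omega_0)=1$ if $\rho<3/4$, and that the bounds in (b) hold almost surely outside $\Omega_0$ otherwise. On $\Omega_0$, (B.2) gives
$$\sum_{k\le n}r_k'=O(n^{1/2-\delta})\tag{C.2}$$
for some $\delta\in(0,1/2)$. We take $\delta$ so small that no $\operatorname{Re}\lambda$ lies in $[1/2-\delta,1/2)$.

*Step 2: the amplitudes do not vanish.* This step is in the spirit of Pemantle (1990). Let $\operatorname{Re}\lambda>1/2$, and put
$$\Xi_n=n^{-1/2}\sum_{k>n}(n/k)^\lambda v_\lambda\varepsilon_k.$$
By (B.3), (C.2), (F1) and (F3), the limit $W_\lambda$ exists on $\Omega_0$, and there
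$$\Upsilon_n:=\sqrt n\,v_\lambda\bar\theta_n+\Xi_n=n^{\lambda-1/2}W_\lambda+O(n^{-\delta}).\tag{C.3}$$

Given $\mathcal F_n$, the variable $\Xi_n$ has mean zero and, by Burkholder's inequality, a uniformly bounded fourth moment. Its predictable variation is uniformly bounded. By Lemma B.2(a), this variation tends almost surely to
$$\sigma^2=v_\lambda\Sigma_0v_\lambda^*/(2\operatorname{Re}\lambda-1)>0.$$
Hence $\mathbb E[|\Xi_n|^2|\mathcal F_n]\to\sigma^2$ in $L^1$.

Write $y=|\sqrt n\,v_\lambda\bar\theta_n|$, which is $\mathcal F_n$-measurable. With probability tending to one,
$$\mathbb E[|\Upsilon_n|^2|\mathcal F_n]\ge y^2+\sigma^2/2,\qquad\mathbb E[|\Upsilon_n|^4|\mathcal F_n]\le C(y^4+1).$$
The Paley–Zygmund inequality then gives $\mathbb P(|\Upsilon_n|\ge\sigma/2\,|\,\mathcal F_n)\ge c$ for a constant $c>0$.

Let $\mathcal N=\Omega_0\cap\{W_\lambda=0\}$. Since $\mathbb P(\mathcal N|\mathcal F_n)\to\mathbf 1_{\mathcal N}$ in $L^1$,
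$$\mathbb P\big(\mathcal N\cap\{|\Upsilon_n|\ge\sigma/2\}\big)\ge c\,\mathbb P(\mathcal N)-o(1).$$
The left side tends to zero by (C.3). So $\mathbb P(\mathcal N)=0$, which proves (a).

If $\operatorname{Re}\lambda\ge3/4$, then $W_\lambda=0$ throughout $\Omega_0$, because $b>1/4$. Thus $\mathbb P(\Omega_0)=0$, which proves (b). ∎

**Proof of Lemma B.4.** The separation into blocks resembles that of Chan and Wei (1988). Stack $L_-$ and the critical $v_\lambda$ into a matrix $L$, so that $LJ=(K+I/2)L$ with $K$ block diagonal. Define
$$Y_k=k^{-1/2}\sum_{j<k}(k/j)^{K+I/2}L\varepsilon_j.$$
Its stable and critical parts satisfy $\mathbb E\|Y_k^-\|^2\le C$ and $\mathbb E|Y_k^\lambda|^2\le C\log(2k)$. By (B.3), (C.2) and (F3),
$$L_-\bar\theta_k=k^{-1/2}\big(Y_k^-+O(k^{-\delta})\big),\qquad v_\lambda\bar\theta_k=k^{-1/2}\big(Y_k^\lambda+O(1)\big)\quad(\operatorname{Re}\lambda=\tfrac12).\tag{C.4}$$
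After normalization by $D_n$, the squared errors in (C.4) sum to $o(1)$ over $k\le n$.

*Trend block.* By Lemma B.3(a), $v_\lambda\bar\theta_k=k^{\lambda-1}(W_\lambda+o(1))$ when $\operatorname{Re}\lambda>1/2$. The $L^2$ convergence follows by domination with a multiple of $t^{\operatorname{Re}\lambda-1}$.

*Trend against the other coordinates.* By (C.4), the squares of the other coordinates sum to $O_P(1)$ over $k\le n$. They sum to $o_P(1)$ over $\iota n\le k\le n$, for each $\iota>0$. The squares of the trend coordinates over $k<\iota n$ sum to $\int_0^\iota\|f\|^2dt+o(1)$. Cauchy–Schwarz and $\iota\to0$ show that the cross block is $o_P(1)$. Since $N/n\to1$, these bounds also control the second sum in (b).

*Stable and critical blocks.* Put $Q_n=\sum_{k\le n}Y_kY_k^*/k$. From the recursion $Y_{k+1}=(1+1/k)^K(Y_k+k^{-1/2}L\varepsilon_k)$, we get
$$\begin{aligned}Y_{k+1}Y_{k+1}^*-Y_kY_k^*={}&k^{-1}\big(KY_kY_k^*+Y_kY_k^*K^*+L\varepsilon_k\varepsilon_k^\top L^*\big)\\&+k^{-1/2}\big(Y_k\varepsilon_k^\top L^*+L\varepsilon_kY_k^*\big)+O\big(k^{-3/2}(1+\|Y_k\|^2)\big).\end{aligned}$$
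Summing and using the moment bounds gives $KQ_n+Q_nK^*=O_P(\log n)$.

The map $Q\mapsto KQ+QK^*$ is invertible on each off-diagonal block. Indeed, the stable block of $K$ has eigenvalues with negative real part, and the critical entries are distinct and purely imaginary. These blocks of $Q_n$ are therefore $O_P(\log n)$, and they vanish after normalization.

On the stable block, the martingale term is $O_P(\sqrt{\log n})$ and the boundary term is $O_P(1)$. By Lemma B.2(a), this block of $(KQ_n+Q_nK^*)/\log n$ tends to $-L_-\Sigma_0L_-^*$. The stable block of $Q_n/\log n$ therefore converges to the positive definite solution of a Lyapunov equation.

For a critical $\lambda$, we have $|Y_k^\lambda|\ge|\mathsf M_k|$, where $\mathsf M_k=\operatorname{Re}\sum_{j<k}j^{-\lambda}v_\lambda\varepsilon_j$. We use the identity $(\operatorname{Re}z)^2=(|z|^2+\operatorname{Re}z^2)/2$, Lemma B.2(a), and the boundedness of $\sum_{j<k}j^{-2\lambda}$ for nonreal $\lambda$. They show that $\mathsf M_k$ has predictable variation $(\sigma^2+o(1))\log k$ for some $\sigma>0$. By Lemma A.2(b),
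$$(\log n)^{-1/2}\mathsf M_{\lfloor n^s\rfloor}\Rightarrow\sigma\mathsf B(s),\qquad s\in[0,1],\tag{C.5}$$
for a Brownian motion $\mathsf B$. The corresponding diagonal entry of $Q_n/\log^2n$ is $O_P(1)$. It dominates a variable converging in law to $\sigma^2\int_0^1\mathsf B^2ds>0$. This proves (a).

*Instruments.* For $k\in B_m$ and $t=a_m$, (B.3) gives
$$\bar\theta_t-\bar\theta_k=\big((t/k)^{J-I}-I\big)\bar\theta_k-t^{-1}\sum_{t<j\le k}(t/j)^J(\varepsilon_j+r_j').$$
After applying $D_n$, the first term has norm at most $Cm^{-1}\|D_nX_k\|$. Its squares sum to $o_P(1)$, by (a) and because $D_n\to0$.

The second term is almost surely square summable in $k$. Its remainder part is $O(k^{-1/2-\delta})$ by (C.2), and the second moments of its martingale part sum to at most $C\sum_mn_m^2/a_m^2<\infty$. Since $D_n\to0$, part (b) follows. ∎

## Appendix D. Proof of Theorem 2.1

If $\rho<1/2$, then (B.3), (C.2) and (F3) give
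$$\sqrt n\,\bar\theta_n=n^{-1/2}\sum_{k\le n}(k/n)^{-J}\varepsilon_k+o(1).$$
Lemma B.2(b), applied to the entries of $(k/n)^{-J}$, gives a normal limit with covariance $\Gamma=\int_0^1t^{-J}\Sigma_0t^{-J^\top}dt$. Integrating the derivative of $t\,t^{-J}\Sigma_0t^{-J^\top}$ gives the stated equation for $\Gamma$.

We now analyze $\hat\Sigma_n$ for any $\rho<3/4$. Its denominator is of order $\sum_{m\le M}n_m^2\asymp Mn_M^2$. Write
$$\sum_{k=t_i}^i(\theta_k-\bar\theta_n)=\underbrace{\sum_{k=t_i}^i\varepsilon_k}_{\mathsf I_i}+\underbrace{\sum_{k=t_i}^ir_k}_{\mathsf{II}_i}+\underbrace{\sum_{k=t_i}^i(J\bar\theta_k-\bar\theta_n)}_{\mathsf{III}_i}.$$

*Term I.* The products $\varepsilon_j\varepsilon_k^\top$ with $j\ne k$ in $\sum_i\mathsf I_i\mathsf I_i^\top$ form a martingale sum. Its second moment is $O(\sum_{m\le M}n_m^4)=o(M^2n_M^4)$. Since $\beta>2$, Lemma B.2(a) gives $\sum_{k=t_i}^i\varepsilon_k\varepsilon_k^\top=l_i\Sigma_0+o(n_m)$ uniformly in $i\in B_m$. Hence $\sum_i\mathsf I_i\mathsf I_i^\top/\sum_il_i\to\Sigma_0$ in probability.

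*Term II.* For $i\in B_m$, (B.2) gives $\|\mathsf{II}_i\|^2\lesssim a_m^{2(a-b)}+n_m^2a_m^{-4b}=o(n_m)$. Here we used $b>1/4$ and $\beta(3/2-2a)\ge1$. Thus $\sum_i\|\mathsf{II}_i\|^2/\sum_il_i\to0$.

*Term III.* By Cauchy–Schwarz,
$$\frac{\sum_i\|\mathsf{III}_i\|^2}{\sum_il_i}\lesssim\frac1M\Big(\sum_{k\le n}\|\bar\theta_k\|^2+n\|\bar\theta_n\|^2\Big).\tag{D.1}$$

If $\rho\le1/2$, then (B.3), (C.2), (F1) and (F3) give $\bar\theta_k=O(k^{p-1})$ for every $p>1/2$. Since $M\asymp n^{1/\beta}$, (D.1) tends to zero, and $\hat\Sigma_n\to\Sigma_0$ in probability. This proves (i). For $\rho=1/2$, (C.4) and (C.5) give $n\|\bar\theta_n\|^2\to\infty$ in probability, which proves (ii) in that case.

If $\rho>1/2$, the same bound $O(k^{p-1})$ holds for the stable and critical components. Lemma B.3(a) then gives $\|\bar\theta_n\|\asymp n^{\rho-1}$ almost surely. By (D.1), $\|\hat\Sigma_n\|=O_P(1+n^{2\rho-1}/M)$, which proves (ii). ∎

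## Appendix E. Proofs of Theorems 2.3 and 2.4

Write $u_0=u(0,\cdot)$. For small $\alpha\in\mathbb R^d$, define the Markov kernels
$$P_{w,\alpha}(x,dy)=\big(1+\alpha^\top(u_0(y)-P_wu_0(x))\big)P_w(x,dy),\qquad P_w^\tau=P_{w,\,-S^{-1}H\tau(\phi)}.$$

**Lemma E.1.** *(a) If $\|\tau\|_{C^2}$ is small enough, then $P^\tau$ satisfies Assumptions 2.1 and 2.2. Moreover, uniformly in $\tau$, we have $\|\theta^\tau\|\asymp\|\tau(0)\|$, and the mean field satisfies*
$$h^\tau(w)=H\big(\theta-J\phi-\tau(\phi)\big)+O\big(\|w\|^2+\|\tau(\phi)\|^2\big).\tag{E.1}$$

*(b) Suppose $\|\tau_n\|_\infty\to0$ and $\mathcal E_n:=\sum_{k\le n}\|\tau_n(\bar\theta_k)\|^2=O_P(1)$. Then, on $\mathcal F_{n+1}$ and under $\mathbb P$,*
$$\log\frac{d\mathbb P^{\tau_n}}{d\mathbb P}=\sum_{k\le n}\omega_{n,k}-\frac12\sum_{k\le n}\omega_{n,k}^2+o_P(1),\qquad\omega_{n,k}=\tau_n(\bar\theta_k)^\top\Sigma_0^{-1}\varepsilon_k .$$
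*If $\mathcal E_n=o_P(1)$, the total variation distance between the two laws on $\mathcal F_{n+1}$ tends to zero.*

*Proof.* (a) The operator $P_{w,\alpha}$ has a Lipschitz derivative in $(w,\alpha)$. For small $\alpha$, it satisfies the mixing condition with $2k_*$ steps. By Lemma A.1, its mean field $\mathsf h(w,\alpha)$ has a Lipschitz derivative, and its long-run covariance is continuous.

Let $\pi_{0,\alpha}$ be the invariant law of $P_{0,\alpha}$, and let $V$ be as in the proof of Lemma B.2. The Poisson equation gives
$$\mathsf h(0,\alpha)=\pi_{0,\alpha}(u_0-P_0u_0)=\pi_{0,\alpha}(P_{0,\alpha}u_0-P_0u_0)=\big(\pi_{0,\alpha}V(0,\cdot)\big)\alpha .$$
Hence $\partial_\alpha\mathsf h(0,0)=S$, and Taylor's formula gives (E.1).

Also, $\|h^\tau-h\|_{C^1}\lesssim\|\tau\|_{C^1}$. So the inequalities of Assumption 2.2 persist with slightly changed constants, and $\theta\mapsto h^\tau(\theta,\theta)$ is Lipschitz and strongly monotone. The solution of its variational inequality on $\Theta$ is $O(\|h^\tau(0)\|)$. It is therefore an interior point, and hence a root. The same two properties give $\|\theta^\tau\|\asymp\|h^\tau(0)\|\asymp\|\tau(0)\|$.

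(b) The likelihood ratio is $\prod_{k\le n}(1+\omega_{n,k}')$, where
$$\omega_{n,k}'=-\tau_n(\bar\theta_k)^\top H^\top S^{-1}\big(u_0(x_{k+1})-P_{w_k}u_0(x_k)\big).$$
The last factor is $e_k+O(\|w_k\|)$, and $H^\top S^{-1}H=\Sigma_0^{-1}$. So $\omega_{n,k}'-\omega_{n,k}$ is a martingale difference of size $O(\|\tau_n(\bar\theta_k)\|\,\|w_k\|)$. The squares of these bounds sum to $o_P(1)$, because $w_k\to0$, $\tau_n\to0$ and $\mathcal E_n=O_P(1)$.

Lemma A.2(a) and the expansion of $\log(1+x)$ give the formula. If $\mathcal E_n=o_P(1)$, the likelihood ratio tends to one in probability, and Scheffé's lemma applies. ∎

**Proof of Theorem 2.3.** (i) For a real matrix $U$, take $\tau_{n,U}(\phi)=UT_n(1,\phi^\top)^\top$. Since $\tau_{n,U}(0)=n^{-1/2}U\mathbf i$ and $T_n\to0$, Lemma E.1(a) gives
$$\sqrt n\,\theta^{\tau_{n,U}}\to(I-J)^{-1}U\mathbf i\tag{E.2}$$
uniformly over bounded $U$. By Lemmas E.1(b), B.2(b) and B.4(a), along bounded sequences $U$,
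$$\log\frac{d\mathbb P^{\tau_{n,U}}}{d\mathbb P}=\operatorname{tr}(U^\top\Sigma_0^{-1}\Delta_n)-\tfrac12\operatorname{tr}(U^\top\Sigma_0^{-1}U\mathcal G_n)+o_P(1),$$
where $\mathcal G_n=\sum_{k\le n}T_nX_k(T_nX_k)^\top\to\mathcal G$.

By the stable convergence of $\Delta_n$, the hypothesis of Lemma A.4 holds with $\mathcal I=\mathcal G\otimes\Sigma_0^{-1}$. Apply that lemma to the loss $U\mapsto\mathcal L((I-J)^{-1}U\mathbf i)$ and the estimator $\check U_n=\sqrt n(I-J)\check\theta_n\mathbf i^\top$. By (B.4), the first column of a centered Gaussian matrix with covariance $\mathcal G^{-1}\otimes\Sigma_0$ is $N(0,\kappa(J)\Sigma_0)$, whatever the value of $\mathcal G$. Together with (E.2) and the uniform continuity of $\mathcal L$, this proves the lower bound.

The limiting likelihood ratio has mean one, so the alternatives are contiguous. By Le Cam's third lemma, the limit of $\Delta_n$ under $\mathbb P^{\tau_{n,U}}$ has conditional mean $U\mathcal G$ and an unchanged conditional covariance. Now use (B.6), with $\mathcal G_n$ in place of $\mathcal G$. It gives $\sqrt n\,\hat c\overset d\to N(U\mathbf i,\kappa(J)\Sigma_0)$. Since $\hat J\to J$ by contiguity, (E.2) gives the last claim.

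(ii) Take $\tau_n(\phi)=s_n(I-J)\phi$. The equilibrium and the kernel at the equilibrium are unchanged, and hence so is $S$. By (E.1), $H$ is unchanged and $I-J$ is multiplied by $1-s_n$. Thus $\Sigma^{\tau_n}=(1-s_n)^{-2}\Sigma$, which is at distance at least $2s_n\|\Sigma\|$ from $\Sigma$.

By Lemma B.4(a), $\mathcal E_n=s_n^2O_P(\log n)=o_P(1)$. The two laws therefore merge in total variation. No estimate lies at distance less than $s_n\|\Sigma\|$ from both targets, so the two error probabilities sum to at least $1-o(1)$. ∎

**Proof of Theorem 2.4.** (i) Let $\chi:\mathbb R^d\to\mathbb R^d$ be smooth and supported in the unit ball, with $\chi(0)\ne0$ and with $C^2$ norm as small as required. Put
$$\tau_n(\phi)=\sigma_n^2\chi(\phi/\sigma_n),\qquad\sigma_n^2=Cs_n.$$
For large $n$, we have $\|\tau_n\|_{C^2}\le\|\chi\|_{C^2}$. By Lemma E.1(a), $\|\theta^{\tau_n}\|\ge2s_n$ if $C$ is large enough.

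We have $\sigma_n=o(n^{\rho_--1})$. By Lemma B.3(b), there is almost surely a finite $k_0$ such that, for all large $n$, $\|\bar\theta_k\|>\sigma_n$ whenever $k_0\le k\le n$. Hence $\mathcal E_n\lesssim k_0\sigma_n^4\to0$. We conclude as in Theorem 2.3(ii).

(ii) We use a form of polynomial extrapolation (Cabay and Jackson, 1976). By Lemma B.3(b), the path has rate $1-\rho<1/4$. By (B.2) and (F1), the partial sums of $\varepsilon_k+r_k'$ are then $O(n^{2\rho-1})$. Equation (B.3) and summation by parts give
$$\bar\theta_{2k}=2^{J-I}\bar\theta_k+O(k^{2\rho-2}).\tag{E.3}$$

Let $k=\lfloor n/4^d\rfloor$ and $z_i=\bar\theta_{2^ik}$ for $0\le i\le2d$. Let $(\theta',J')$ be a measurable minimizer of
$$\max_{i<2d}\|z_{i+1}-\theta'-2^{J'-I}(z_i-\theta')\|$$
over $\theta'\in\Theta$ and $\|J'\|\le q$. By (E.3), the minimum is $O(n^{2\rho-2})$. Therefore
$$z_i=2^{i(J-I)}z_0+O(n^{2\rho-2}),\qquad z_i-\theta'=2^{i(J'-I)}(z_0-\theta')+O(n^{2\rho-2}).$$

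Let $\mathsf p(x)=\sum_{i=0}^{2d}c_ix^i$ be the product of the characteristic polynomials of $2^{J-I}$ and $2^{J'-I}$. Its coefficients are bounded. By the Cayley–Hamilton theorem, both $\sum_ic_iz_i$ and $\sum_ic_i(z_i-\theta')$ are $O(n^{2\rho-2})$. Their difference is $\mathsf p(1)\theta'$, and $|\mathsf p(1)|\ge(1-2^{q-1})^{2d}$. Hence the estimator $\theta'$ has error $O(n^{2\rho-2})$. ∎
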